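\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{objective}{Objective}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Pgen}{P^{\text{gen}}}
\newcommand{\Pinj}{P^{\text{inj}}}
\newcommand{\Prms}{P^{\text{rms}}}

\begin{document}
\begin{frontmatter}

\title{Reserve Sharing through Radial MTDC Systems under White-Noise Loads: Line Ratings of Order $(\log n)^{3/2}$ Suffice, and Chains Need Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
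We ask how much frequency control reserve $n$ asynchronous AC areas can save by joining a multi-terminal HVDC (MTDC) grid, when frequencies and line powers have hard limits. The areas obey swing equations with independent white-noise loads. The DC grid is linearized and static, and its voltages are at first unrestricted. Let $K$ be the line rating times the admissible deviation of inertial energy, divided by the noise intensity. For every radial grid we construct a causal nonlinear controller, using full communication, with which all areas together need at most $1+\delta$ times the root-mean-square reserve of one isolated area, once $K$ exceeds a $\delta$-dependent multiple of $(\log n)^{3/2}$. On a chain this order is necessary even with perfect forecasts, and linear controllers need order $(\log n)^2$ even if they may violate each limit with probability $2/n$. On long chains the least reserve per area is a fraction $\exp(-\Theta(K^{2/3}))$ of the isolated value, whereas the exponent $K^{1/2}$ had been conjectured to be optimal. The controller extends to meshed grids with a grid-dependent factor. For uniform chains we also determine the effect of a DC voltage band, up to logarithmic factors.
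\end{abstract}

\end{frontmatter}

\section{Introduction}
Every AC system holds generation in reserve against random imbalances. Imbalances in distant systems partly cancel, and an MTDC grid lets systems exploit this without synchronizing them. The resulting saving is a principal argument for frequency control through HVDC \citep{tosatto}. It is not free, since sharing occupies line capacity, and an imbalance that waits to be transported is held in rotating masses and moves the frequency. One would like to know how much capacity the full saving requires, and what kind of controller realizes it.

Much is known about stability and steady states. \cite{dai} share primary reserves through the DC voltages. \cite{source} let the converters emulate an AC network, prove stability, and obtain nominal frequencies and optimal generation in a high-gain limit. They note that their objective leaves out capacity constraints. The analysis was extended to more detailed network models by \cite{journal}, and general hybrid AC/DC grids are treated by \cite{watson} and \cite{subotic}. \cite{tegling} study how the voltage variance under white noise scales with the size of the grid. These works do not give the least reserve that is compatible with given ratings.

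The closest result comes from the study of energy storage. \cite{kmtz} consider a chain with independent Gaussian imbalances, and show that a linear-quadratic design reduces fast generation and overloads as $\exp(-c\sqrt K)$, where $K$ is the normalized product of storage and line capacity. They list this rate as optimal, subject to a conjecture in probability theory. They also observe that storage acts as a line in the time direction, so that a chain becomes a planar network. If the whole future were known, this would place the problem within the $\log^{3/4}$ law of minimax matching due to \cite{ls}, whose Gaussian form is given by \cite{dw} and refined by \cite{cop}. That law suggests a better rate. It is proved by checking cuts, however, and the resulting flow depends on future loads. For dynamic matching on a line, \cite{kanoria} recently addressed the analogous gap between online and clairvoyant performance in the average-cost regime of \cite{akt}. Hard limits call for a bound on the extremes, and we are not aware of an earlier causal version of the Leighton--Shor law.

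In this paper we prove such a version and use it to answer the question above. We work with independent white-noise loads and a static linearized DC grid, and impose no voltage band until the last result.
\begin{itemize}
\item On every radial grid, $K$ of order $(\log n)^{3/2}$ lets a causal controller with full communication come within any fixed factor $1+\delta$ of the reserve needed with unlimited lines (Theorem~\ref{th:main}). For meshed grids the requirement is multiplied by a routing factor, which is at most two for rings.
\item On a chain, this order is necessary even with perfect forecasts (Theorem~\ref{th:converse}). The optimal rate on long chains is $\exp(-\Theta(K^{2/3}))$, so the rate of \cite{kmtz} is not optimal.
\item On a chain, no linear controller attains this rate, if limit violations must be as rare as the reserve is small (Theorem~\ref{th:linear}). This covers every linear emulation of an AC network.
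\item On a chain with equal resistances, a DC voltage band adds one further term to the optimal reserve, which we determine up to logarithms (Corollary~\ref{cor:voltage}).
\end{itemize}
The controller spreads each imbalance over successively larger regions of space and time. At each scale it chooses the mix of storage and transmission to be nearly perpendicular to the mix already committed by the larger scales. Perpendicular increments are a familiar device in vector balancing, and \cite{bb} showed that bounded solutions of a critical divergence equation may require a nonlinear construction. What is new here is a causal way of steering the increments that loses only a constant.

Section~\ref{sec:model} sets up the model and the objective. Section~\ref{sec:control} presents the controller and bounds the reserve it uses. Section~\ref{sec:limits} proves the lower bounds, and Section~\ref{sec:discussion} discusses the scope of the results.

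\section{Model and problem setup}
\label{sec:model}
\subsection{Notation}
The MTDC grid is a connected graph on the areas $1,\dots,n$, with $n\ge2$, and $\mathcal N_i$ is the set of neighbors of $i$. The grid is \emph{radial} if it is a tree, and a \emph{chain} if its lines are $(i,i+1)$, $1\le i<n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Numbered constants are absolute and fixed.

\subsection{Model}
We use the linearized model of \cite{source}, with the terminal capacitances neglected. All powers and voltages are deviations from an operating point. The power injected into the DC grid by area $i$ is
\begin{align}
\Pinj_i=\sum_{j\in\mathcal N_i}P_{ij},\qquad P_{ij}=\frac{V^{\text{nom}}}{R_{ij}}(V_i-V_j).\label{eq:grid}
\end{align}
With $x_i=m_i(\omega_i-\omega^{\text{ref}})$ denoting the deviation of inertial energy, the swing equation reads
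\begin{align}
dx_i=(\Pgen_i-\Pinj_i)\,dt+\sigma\,dW_i,\qquad x_i(0)=0.\label{eq:swing}
\end{align}
\begin{assumption}
The processes $W_1,\dots,W_n$ are independent standard Brownian motions.
\end{assumption}
This assumption is in force throughout. We put $\bar W=\frac1n\sum_iW_i$. A \emph{policy} is a pair $(\Pgen,V)$ of measurable processes with locally integrable paths. It is \emph{causal} if it is progressively measurable for a filtration in which $W$ is a Brownian motion. By \eqref{eq:swing}, the past of $W$ can be computed from the measured frequencies and the past controls.

\begin{objective}
\label{obj}
A policy is \emph{feasible} if, almost surely,
\begin{align}
|x_i(t)|\le S,\qquad |P_{ij}(t)|\le\bar P\label{eq:limits}
\end{align}
for all areas, lines and times. Among feasible causal policies, minimize the reserve per area
\begin{align*}
\Prms=\Big(\limsup_{T\to\infty}\frac1{nT}\,\EE\int_0^T\sum_{i=1}^n(\Pgen_i)^2\,dt\Big)^{1/2}.
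\end{align*}
\end{objective}
We use the dimensionless quantities
\begin{align*}
K=\frac{S\bar P}{\sigma^2},\qquad \rho=\frac{2S}{\pi\sigma^2}\,\Prms,
\end{align*}
and let $\rho^*$ be the infimum of $\rho$ in Objective~\ref{obj}. By changing the units of energy and time we may take $\sigma=1$ and give $S/\bar P$ any value, without changing $K$ or $\rho$. The next lemma explains the normalization of $\rho$.

\begin{lemma}
\label{lem:barrier}
(i) Let $Z=\int_0^\cdot\alpha\,dB$, where $B$ is a standard Brownian motion and $\alpha$ is progressive with $|\alpha|\le\bar\alpha$. Let $h>0$ and $k=\pi/(2h)$. The feedback
\begin{align*}
g=-\alpha^2k\tan(kq),\qquad q=Z+\int_0^\cdot g\,dt,
\end{align*}
keeps $|q|<h$ for all time, and
\begin{align*}
\EE\int_0^Tg^2\,dt\le k^2\bar\alpha^2\,\EE\int_0^T\alpha^2\,dt.
\end{align*}
(ii) We have $1/n\le\rho^*\le1$ for every grid and every $\bar P$.
\end{lemma}
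\begin{pf}
(i) Let $U(q)=-\log\cos kq\ge0$. Up to the exit time from $(-h,h)$, the drift of $U(q)$ is $\frac12\alpha^2k^2(1-\tan^2kq)$. It is bounded above and $U(\pm h)=\infty$, so by localization there is no exit. Since $U\ge0$ and $U(0)=0$, we also get $\EE\int\alpha^2\tan^2kq\,dt\le\EE\int\alpha^2dt$, which gives the bound.

(ii) Applying (i) in each area with $h=S$ and $V=0$ gives $\rho\le1$. For the lower bound, let $\bar x$ and $\bar g$ be the averages of $x_i$ and $\Pgen_i$ under a feasible causal policy, and let $\alpha^2=\sigma^2/n$. For $k<\pi/(2S)$, the drift of the bounded process $2\alpha^2U(\bar x)$ is
\begin{align*}
(\bar g+\alpha^2k\tan k\bar x)^2+\alpha^4k^2-\bar g^2.
\end{align*}
Hence $\Prms\ge\alpha^2k$. Let $k\to\pi/(2S)$.
\end{pf}
The same proof shows that an isolated area has optimal value $\rho=1$. Thus $\rho=1/n$ is full sharing: the $n$ areas together use the reserve of a single isolated area.

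In a meshed grid the line powers cannot be chosen freely. We define the \emph{routing factor} $\chi$ as the least number for which some spanning tree has the following property: any injections that can be routed on the tree with flows at most $1$ produce $|P_{ij}|\le\chi$ on all lines under \eqref{eq:grid}.
\begin{remark}
A radial grid has $\chi=1$, and any grid becomes radial when suitable lines are opened. A ring has $\chi\le2$, since its physical flow is the tree flow minus the resistance-weighted mean of that flow.
\end{remark}

\section{Multiscale reserve sharing control}
\label{sec:control}
\subsection{Controller structure}
Fix $\epsilon\in(0,\frac14]$ and choose units such that $\sigma=1$ and
\begin{align}
a:=\frac{\epsilon S}{3}=\frac{\bar P}{2\chi},\qquad\text{so that}\qquad a^2=\frac{\epsilon K}{6\chi}.\label{eq:a}
\end{align}

\emph{Virtual ring.} Walk around the spanning tree that defines $\chi$, traversing each line twice. Number the areas, modulo $n$, in the order of their first visits. Suppose that virtual flows $\hat f_i$ from $i$ to $i+1$ are bounded by $a$. Routing them along the walk loads each tree line by at most $2a$. The injections $\hat f_i-\hat f_{i-1}$ are therefore realized by voltages with $|P_{ij}|\le\bar P$.

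Let area $i$ occupy the interval $(i-1,i]$ of a circle of length $n$, and write $z=(t,y)$ for a point of space-time. Using independent auxiliary randomness, extend $W$ to a space-time white noise $\cW$ on the circle with
\begin{align*}
W_i(t)=\cW\big((0,t]\times(i-1,i]\big).
\end{align*}
Its filtration is $\cF_t$. We extend $\cW$ periodically in $y$ and by zero to $t\le0$. An integral against $\cW$ over $\RR^2$ means the It\^o integral of the periodized integrand. Stored energy and transmitted power will be the two components of a vector field whose divergence is, up to the smallest and largest scales, equal to $\cW$.

\emph{Frames.} A \emph{frame} is a matrix
\begin{align*}
F=\begin{bmatrix}1&0\\ v&D\end{bmatrix},\qquad v\in\RR,\ D>0.
\end{align*}
It describes energy that is moved along the ring at speed $v$ while being spread at rate $D$. Frames form a group and a convex set. Define
\begin{align*}
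A_F=\frac{FF^T}{\det F},\qquad \|p\|_F^2=p^TA_Fp,
\end{align*}
and $\cB(\Lambda)=\{F:\tr A_F\le\Lambda\}$. The map $F\mapsto A_F$ is a bijection onto the positive definite matrices of determinant one, and $\tr A_{F^{-1}F'}=\tr(A_F^{-1}A_{F'})$. The function $\|p\|_F^2=|F^Tp|^2/D$ is convex in $F$. Since $\tr A_F=(1+v^2+D^2)/D$, the set $\cB(\Lambda)$ is compact, convex and closed under inversion. Its elements satisfy
\begin{align}
\|F\|\le\Lambda,\qquad \|p\|_F\le\sqrt\Lambda\,|p|.\label{eq:ball}
\end{align}
The following map turns a frame by a bounded amount, so that it acts less in a given direction $p$.

\begin{lemma}
\label{lem:steer}
For $\kappa\ge1$ there is a Borel map $\Phi:\cB(2\kappa)\times\RR^2\to\cB(2\kappa)$ such that $F'=\Phi(F,p)$ satisfies $F^{-1}F'\in\cB(17)$ and
\begin{align*}
\|p\|_{F'}\le\tfrac14\|p\|_F+|p|/\sqrt\kappa.
\end{align*}
\end{lemma}
\begin{pf}
Put $\Phi(F,0)=F$. The claims involve only $A_F$, $A_{F'}$ and $p$, and are invariant under a common rotation of these. So assume $p=(|p|,0)$, in which case $\|p\|_F^2=|p|^2/D$. If $D\ge\kappa$, keep $F$. Otherwise keep $v$ and replace $D$ by $D'=\min(16D,\kappa)$. The inequality follows, and $F^{-1}F'=\diag(1,D'/D)\in\cB(17)$. Finally, $\cB(2\kappa)$ is the disc $v^2+(D-\kappa)^2\le\kappa^2-1$, and $D$ has moved towards $\kappa$.
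\end{pf}

\emph{Transport kernels.} Let $\psi_1$ and $\psi_2$ be smooth probability densities supported in $[1,2]$ and $[-1,1]$, with $\sum_{k\in\mathbb Z}\psi_2(\cdot+k)=1$, and let $\psi(u)=\psi_1(u_1)\psi_2(u_2)$. For lower triangular $M,M'$ with positive diagonals, put $\psi_M(z)=\psi(M^{-1}z)/\det M$, $M_\theta=(1-\theta)M+\theta M'$ and
\begin{align*}
G[M,M'](z)=\int_0^1(M'-M)M_\theta^{-1}z\;\psi_{M_\theta}(z)\,d\theta.
\end{align*}
This smooth, compactly supported field is the flow of particles that move from $Mu$ to $M'u$, with $u$ distributed as $\psi$. The continuity equation and a change of variables give
\begin{align}
\dv G[M,M']&=\psi_M-\psi_{M'},\label{eq:div}\\
G[MN,MN'](Mu)&=M\,G[N,N'](u)/\det M.\label{eq:cov}
\end{align}

\emph{Recursion over scales.} Let $Q=[-1,0]\times[-\frac12,\frac12]$. Fix $C_0\ge1$ such that the uniform densities on $Q$ and on $w+EQ$ are within $C_0|w|$ in $L^1$ whenever $\|E-I\|\le\min(|w|,\frac12)$. Such a constant exists because $u\mapsto w+Eu$ moves each point of $Q$ by at most $3|w|$. Set $L=51^3C_0$, $b=250L$ and
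\begin{align*}
J=\lceil\log_bn\rceil,\qquad\kappa=\sqrt J,\qquad r_j=nb^{j-J}.
\end{align*}
Thus $r_0\le1$ and $r_J=n$. For $j\ge J$, let $F_j\equiv I$ and $\Delta_j\equiv0$. Write $M_j=r_jF_j$ and $Y_j=\sum_{k\ge j}\Delta_k$. For $j=J-1,\dots,0$, define
\begin{align}
\hat F_j(z)&=\Phi\big(F_{j+1}(z),Y_{j+3}(z)\big),\nonumber\\
F_j(z)&=\int_Q\hat F_j\big(z+r_{j+2}F_{j+1}(z)u\big)\,du,\label{eq:rec}\\
\Delta_j(z)&=\int G[M_j(z'),M_{j+1}(z')](z-z')\,\cW(dz').\nonumber
\end{align}
By convexity all these frames lie in $\cB(2\kappa)$. The kernels in \eqref{eq:rec} thus have uniformly bounded supports and derivatives, and we take smooth versions of the $\Delta_j$. All fields are $n$-periodic in $y$. The kernel of $\Delta_j$ vanishes unless the time lag is in $[r_j,2r_{j+1}]$, and the average defining $F_j$ involves no future times. By downward induction,
\begin{align}
\begin{aligned}
&\Delta_j(t,\cdot)\text{ is $\cF_{t-r_j}$-measurable,}\\
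&F_j(t,\cdot)\text{ is $\cF_{t-r_{j+3}}$-measurable.}
\end{aligned}\label{eq:meas}
\end{align}
In particular, the It\^o integrals are well defined.

\emph{Converter and generation control.} The first step of the transport takes a disturbance at $z'=(s,y')$ to the density $\psi_{M_0(z')}(\cdot-z')$, by letting it wait in place and then jump. It crosses the point $i$ at the rate
\begin{align*}
\beta_i(t;z')=\int_\RR\big(1_{\{y>i\}}-1_{\{y'>i\}}\big)\psi_{M_0(z')}\big((t,y)-z'\big)\,dy.
\end{align*}
With $Y_0=(Y_0^{(1)},Y_0^{(2)})$, the planned flows and energies are
\begin{align}
\begin{aligned}
f_i(t)&=Y_0^{(2)}(t,i)+\int\beta_i(t;z')\,\cW(dz'),\\
\tilde x_i(t)&=W_i(t)-\bar W(t)-\int_0^t(f_i-f_{i-1})\,ds.
\end{aligned}\label{eq:plan}
\end{align}
The generators compensate $\bar W$ and the rare excursions of this plan. Let $\hat f_i$ be $f_i$ saturated at $\pm a$. Let $\vartheta$ be a $C^2$ function that vanishes on $[-a,a]$ and satisfies $|x-\vartheta(x)|\le2a$, $0\le\vartheta'\le1$ and $|\vartheta''|\le2/a$. By It\^o's formula, $d\vartheta(\tilde x_i)=dZ_i+\mu_i\,dt$, where
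\begin{align*}
dZ_i&=\vartheta'(\tilde x_i)\,d(W_i-\bar W),\\
\mu_i&=\tfrac12(1-\tfrac1n)\vartheta''(\tilde x_i)-\vartheta'(\tilde x_i)(f_i-f_{i-1}).
\end{align*}
Let $(g_i,q_i)$ be given by Lemma~\ref{lem:barrier}(i) for $Z_i$ and $h=a$, and let $(\bar g,\bar q)$ be given by it for $\bar W$ and $h=(1-\epsilon)S$. The controller is
\begin{align}
\begin{aligned}
\Pinj_i&=\hat f_i-\hat f_{i-1},\\
\Pgen_i&=\bar g+g_i-\mu_i-(f_i-\hat f_i)+(f_{i-1}-\hat f_{i-1}).
\end{aligned}\label{eq:controller}
\end{align}
It is causal by \eqref{eq:meas}. The common level of the voltages is still free, and can be used to minimize a voltage cost as in \cite{source}.

\subsection{Performance analysis}
We first show that the frames vary slowly, however large the disturbances are.

\begin{lemma}
\label{lem:slow}
For all $j\ge0$, all $z$ and all $|u|\le1$,
\begin{align}
F_{j+1}(z)^{-1}F_j(z)&\in\cB(51),\label{eq:slowa}\\
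\big\|F_j(z)^{-1}F_j\big(z+r_{j+2}F_j(z)u\big)-I\big\|&\le L|u|.\label{eq:slowb}
\end{align}
\end{lemma}
\begin{pf}
Both claims are trivial for $j\ge J$. Assume \eqref{eq:slowb} for $j+1$. Fix $z$, put $F=F_{j+1}(z)$ and $z_w=z+r_{j+2}Fw$, and define
\begin{align*}
E(w)&=F^{-1}F_{j+1}(z_w),\qquad \hat E(w)=F^{-1}\hat F_j(z_w),\\
H(w)&=F^{-1}F_j(z_w).
\end{align*}
By \eqref{eq:rec}, $H(w)$ is the mean of $\hat E$ over $w+E(w)Q$.

Let $|w|\le100$. The hypothesis gives $\|E(w)-I\|\le L|w|/b=|w|/250\le\frac12$. Hence $\|E(w)\|^2/\det E(w)\le3$. By Lemma~\ref{lem:steer}, $\hat E(w)=E(w)N$ with $N\in\cB(17)$, so $\hat E(w)\in\cB(51)$. By convexity $H(0)\in\cB(51)$, which is \eqref{eq:slowa}.

For $|w|\le51$, the set $w+E(w)Q$ lies in the disc of radius $100$. The choice of $C_0$ and \eqref{eq:ball} then give $\|H(w)-H(0)\|\le51C_0|w|$. The left side of \eqref{eq:slowb} is $\|H(0)^{-1}(H(w)-H(0))\|$ with $w=H(0)u$, and this is at most $51^3C_0|u|$.
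\end{pf}
From \eqref{eq:ball} and \eqref{eq:slowa} we obtain, at every point and for $j\le k$ and $j\le J$,
\begin{align}
\|F_k^{-1}F_j\|\le51^{k-j},\qquad\|M_j\|\le n.\label{eq:chain}
\end{align}

For the next two lemmas, fix $z=(t,y)$. Fields written without an argument are evaluated at $z$. Consider the $j$th increment in its own frame,
\begin{align*}
X_j(u)=(\det F_j)^{1/2}F_j^{-1}\Delta_j(z+M_ju),\qquad u\in Q.
\end{align*}
Let $\xi_j$ be the larger of $\sup_Q|X_j|$ and the Lipschitz constant of $X_j$ on $Q$, and let $\Xi^2=\sum_{j=0}^{J-1}\xi_j^2$.

\begin{lemma}
\label{lem:conc}
$\EE\exp(c\,\Xi^2)\le2^J$.
\end{lemma}
\begin{pf}
Fix $j<J$ and write $z'=z+M_jw$. By \eqref{eq:cov},
\begin{align*}
X_j(u)=(\det M_j)^{-1/2}\int G[N,N'](u-w)\,\cW(dz'),
\end{align*}
where $N=F_j^{-1}F_j(z')$ and $N'=bF_j^{-1}F_{j+1}(z')$.

Suppose that the integrand is nonzero for some $u\in Q$, and put $z''=z+M_ju$. By \eqref{eq:slowa} and the support of $\psi$, we have $z''=z'+M_j(z')\tilde u$ with $|\tilde u|\le51\sqrt5\,b\le115b$. Applying \eqref{eq:slowb} at $z'$ with $\tilde u/b^2$, and at $z$ with $u/b^2$, shows that $F_j(z')^{-1}F_j(z'')$ and $F_j^{-1}F_j(z'')$ are both within $\frac12$ of $I$. Hence $\|N\|,\|N^{-1}\|\le3$. By \eqref{eq:slowa}, the frames $N$ and $N'/b$ then lie in a fixed compact set. Moreover $|w|=|u-N\tilde u|\le C$.

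As a function of $u$, the integrand therefore has norm at most $C(\det M_j)^{-1/2}1_{\{|w|\le C\}}$ in the Sobolev space $H^3(Q)$. The square of this bound has $dz'$-integral at most $C$. Its support has diameter at most $Cn$ by \eqref{eq:chain}, so periodization costs only a constant factor.

The integral involves only times in $[t-r_{j+2},t-r_j]$, and $M_j$ is $\cF_{t-r_{j+2}}$-measurable by \eqref{eq:meas}. Conditionally on $\cF_{t-r_{j+2}}$, $X_j$ is thus the final value of a continuous $H^3(Q)$-valued martingale $X$ that starts at zero and has quadratic variation $\langle X\rangle\le C$. By It\^o's formula, $\cosh(\lambda\|X\|_{H^3})e^{-\lambda^2\langle X\rangle/2}$ is a supermartingale for each $\lambda$. So $\|X_j\|_{H^3}$ has Gaussian tails, cf.\ \cite{ks}. Since $H^3(Q)$ embeds in $C^1(Q)$,
\begin{align*}
\EE\big[\exp(2c\,\xi_j^2)\,\big|\,\cF_{t-r_{j+2}}\big]\le2.
\end{align*}
By \eqref{eq:meas}, the variables $\xi_{j+2},\xi_{j+4},\dots$ are $\cF_{t-r_{j+2}}$-measurable. Condition successively over the even $j$ and over the odd $j$, and combine the two bounds by the Cauchy--Schwarz inequality.
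\end{pf}

With constant frames, summing the increments would give $|Y_0|^2\le J\,\Xi^2$. The steering replaces $J$ by $\sqrt J$.

\begin{lemma}
\label{lem:path}
$|Y_0|^2\le C\sqrt J\,\Xi^2$.
\end{lemma}
\begin{pf}
Since $\Delta_j=(\det F_j)^{-1/2}F_jX_j(0)$ and $F_j\in\cB(2\kappa)$,
\begin{align}
|\Delta_j|\le\sqrt{2\kappa}\,\xi_j,\qquad|p^T\Delta_j|\le\|p\|_{F_j}\,\xi_j\label{eq:inc}
\end{align}
for all $p$. Put $Y^*=\max_j|Y_j|$, $\gamma_j=\|Y_{j+1}\|_{F_j}$ and $\eta_j=\sum_{k\ge j}2^{j-k}\xi_k$. By Young's inequality, $\sum_j\eta_j^2\le4\Xi^2$.

Fix $j<J$ and $u\in Q$, and let $z'=z+r_{j+2}F_{j+1}u$. For $k\ge j+3$ we have $z'=z+M_ku'$ with $u'=b^{j+2-k}F_k^{-1}F_{j+1}u$. The first coordinate of $u'$ is nonpositive, and $|u'|\le2^{j-k}$ by \eqref{eq:chain} and the size of $b$. So $u'\in Q$, and $|\Delta_k(z')-\Delta_k|\le\sqrt{2\kappa}\,2^{j-k}\xi_k$. The vectors $p=Y_{j+3}$ and $p'=Y_{j+3}(z')$ therefore satisfy
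\begin{align*}
|p-p'|\le\sqrt{2\kappa}\,\eta_j.
\end{align*}
By \eqref{eq:slowb}, $F_{j+1}(z')=F_{j+1}E$ with $\|E-I\|\le\frac12$, and hence $\|\cdot\|_{F_{j+1}(z')}\le2\|\cdot\|_{F_{j+1}}$. Lemma~\ref{lem:steer} and \eqref{eq:ball} now yield
\begin{align*}
\|p\|_{\hat F_j(z')}&\le\tfrac14\|p'\|_{F_{j+1}(z')}+|p'|/\sqrt\kappa+2\kappa\eta_j\\
&\le\tfrac12\|p\|_{F_{j+1}}+Y^*/\sqrt\kappa+5\kappa\eta_j.
\end{align*}
The frame $F_j$ is the mean of $\hat F_j(z')$ over $u$. By convexity of $F\mapsto\|p\|_F^2$, the same bound holds for $\|p\|_{F_j}$. By \eqref{eq:inc}, $p$ differs from $Y_{j+1}$ and from $Y_{j+2}$ by at most $4\sqrt{2\kappa}\,\eta_j$. Thus
\begin{align*}
\gamma_j\le\tfrac12\gamma_{j+1}+Y^*/\sqrt\kappa+C\kappa\eta_j,\qquad\gamma_J=0.
\end{align*}
Taking Euclidean norms over $0\le j<J$ gives
\begin{align*}
\Big(\sum_j\gamma_j^2\Big)^{1/2}\le2Y^*\sqrt{J/\kappa}+C\kappa\,\Xi.
\end{align*}
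On the other hand, \eqref{eq:inc} gives $|Y_j|^2-|Y_{j+1}|^2\le2\gamma_j\xi_j+2\kappa\xi_j^2$. Summing from the index that attains $Y^*$, we obtain
\begin{align*}
(Y^*)^2\le4Y^*\Xi\sqrt{J/\kappa}+C\kappa\,\Xi^2.
\end{align*}
Hence $(Y^*)^2\le C(J/\kappa+\kappa)\Xi^2$, and $\kappa=\sqrt J$.
\end{pf}

These lemmas give the causal version of the Leighton--Shor law. It says that the planned energies and flows are of size $(\log n)^{3/4}$, except with probability polynomially small in $n$.

\begin{theorem}
\label{th:ls}
The causal processes \eqref{eq:plan} satisfy, for all $n\ge2$, all $i$ and all $t\ge0$,
\begin{align*}
\EE\exp\Big(c\,\frac{\tilde x_i(t)^2+f_i(t)^2}{\sqrt{\log n}}\Big)\le2n.
\end{align*}
\end{theorem}
\begin{pf}
Let $\Pi=(-\infty,t]\times(i-1,i]$ and $\Psi(\tau)=\int_\tau^\infty\psi_1$, and fix $z'=(s,y')$. The integral of $\beta_i-\beta_{i-1}$ up to time $t$ is
\begin{align*}
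1_{\{i-1<y'\le i\}}\Big(1-\Psi\big(\tfrac{t-s}{r_0}\big)\Big)-\int_\Pi\psi_{M_0(z')}(z-z')\,dz.
\end{align*}
By \eqref{eq:div}, the kernels of $\Delta_0,\dots,\Delta_{J-1}$ have total outward flux
\begin{align*}
\int_\Pi\big(\psi_{M_0(z')}-\psi_{nI}\big)(z-z')\,dz
\end{align*}
through $\partial\Pi$. By the choice of $\psi_2$, the periodization in $y'$ of $\int_\Pi\psi_{nI}(z-z')\,dz$ is $\frac1n(1-\Psi(\frac{t-s}n))$. Add the two identities and integrate against $\cW(dz')$. The stochastic Fubini theorem gives
\begin{align*}
\tilde x_i(t)={}&\int_{i-1}^iY_0^{(1)}(t,y)\,dy+\int_0^t\Psi\big(\tfrac{t-s}{r_0}\big)\,dW_i(s)\\
&-\int_0^t\Psi\big(\tfrac{t-s}{n}\big)\,d\bar W(s).
\end{align*}
The last two terms are centered Gaussians with variance at most $2$.

Next, $|\beta_i|\le C/r_0$, and $\beta_i$ vanishes unless $t-s\in[r_0,2r_0]$ and $|y'-i|\le3\min(2\kappa r_0,n)$, by \eqref{eq:ball} and \eqref{eq:chain}. So $\int\beta_i\,d\cW$ has quadratic variation at most $C\kappa=C\sqrt J$. Finally, Lemmas~\ref{lem:conc} and~\ref{lem:path} give $\EE\exp(c|Y_0(z)|^2/\sqrt J)\le2^J$ for every $z$.

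Thus each of the five terms that make up $\tilde x_i$ and $f_i$ satisfies this last bound, using Jensen's inequality for the integral over $y$. Convexity of the exponential combines them, with a smaller $c$. Since $J\le C\log n$ and $2^J\le2n$, the claim follows.
\end{pf}

We can now prove the main result.

\begin{theorem}
\label{th:main}
There is a constant $c_1$ with the following property. Let $\delta\in(0,1]$, and let the grid be connected with routing factor $\chi$. If
\begin{align*}
K\ge c_1\,\chi\,\delta^{-1}\log^{3/2}(n/\delta),
\end{align*}
then the controller \eqref{eq:controller} with $\epsilon=\delta/4$ is causal and feasible, and achieves $\rho\le(1+\delta)/n$.
\end{theorem}
\begin{pf}
The line limits hold because $|\hat f_i|\le a$. Inserting \eqref{eq:controller} in \eqref{eq:swing} gives
\begin{align*}
x_i=\big(\tilde x_i-\vartheta(\tilde x_i)\big)+q_i+\bar q.
\end{align*}
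So $|x_i|\le3a+(1-\epsilon)S=S$, and the policy is feasible.

By Lemma~\ref{lem:barrier}(i), the root mean square of $\bar g$ is at most $\pi/(2(1-\epsilon)Sn)$. For the other terms, let $\Omega^2=\tilde x_i^2+f_i^2+f_{i-1}^2$, and take $c_1$ so large that $a\ge1$. Then $\vartheta'(\tilde x_i)^2$, $\mu_i^2$, $(f_i-\hat f_i)^2$ and $(f_{i-1}-\hat f_{i-1})^2$ are all bounded by $C\Omega^21_{\{\Omega\ge a\}}$. By Lemma~\ref{lem:barrier}(i), $\EE\int g_i^2\,dt\le C\,\EE\int\vartheta'(\tilde x_i)^2dt$. Theorem~\ref{th:ls} gives, uniformly in $t$,
\begin{align*}
\EE\big[\Omega^21_{\{\Omega\ge a\}}\big]\le Cn\sqrt{\log n}\;e^{-ca^2/\sqrt{\log n}}.
\end{align*}
We apply Minkowski's inequality, multiply by $2S/\pi=6a/(\pi\epsilon)$, and absorb the factor $a$ into the exponential. With \eqref{eq:a}, this gives
\begin{align*}
\rho\le\frac1{(1-\epsilon)n}+\frac{Cn^2}{\epsilon}\exp\Big(-\frac{c\,\epsilon K}{\chi\sqrt{\log n}}\Big).
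\end{align*}
The first term is at most $(1+\delta/2)/n$. The exponential is at most $(n/\delta)^{-cc_1/4}$, and $n/\delta\ge2$. The second term is therefore at most $\delta/(2n)$ when $c_1$ is large enough.
\end{pf}

If the ratings are too small for full sharing, the areas can share in groups.

\begin{corollary}
\label{cor:groups}
For every connected grid and every $K>0$,
\begin{align*}
\rho^*\le\max\Big\{\frac2n,\;C\exp\big(-c(K/\chi)^{2/3}\big)\Big\}.
\end{align*}
\end{corollary}
\begin{pf}
Let $N=\lfloor\frac12\exp((K/(2c_1\chi))^{2/3})\rfloor$. If $N\le1$, use $\rho^*\le1$. If $n\le2N$, use Theorem~\ref{th:main} with $\delta=1$. Otherwise split $1,\dots,n$ into consecutive groups with sizes between $N$ and $2N$. Give each group its own virtual ring, and route its closing flow back along its own part of the walk. Each tree line then carries at most $4a$, so the proof of Theorem~\ref{th:main} applies to every group with $2\chi$ in place of $\chi$. Hence $\rho^*\le2/N$.
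\end{pf}

\begin{remark}
The auxiliary randomness in $\cW$ can be averaged out. Conditional expectation given $W$ preserves \eqref{eq:grid}--\eqref{eq:limits} and causality, and does not increase $\Prms$.
\end{remark}

\begin{remark}
The model of \cite{kmtz} has slotted time, and the imbalance of a slot is observed before that slot's flows are chosen. For zero-mean Gaussian imbalances, interpolate by Brownian bridges and integrate the grouped controller over each slot. This gives a causal policy for their infinite line, with no overloads and with time-averaged fast generation at most $\Prms$ per node and slot. For large and comparable storage and line capacities, the cost is thus at most $\sigma\exp(-cK^{2/3})$. The conditional entry $\sigma\exp(-\sqrt K)$ in their Table~1 is therefore not the optimum, even allowing for the logarithmic factors neglected there.
\end{remark}

\section{Performance limits}
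\label{sec:limits}
In this section the grid is a chain and $K\ge1$. Smaller ratings only make the task harder. We use the space-time network of \cite{kmtz}. Choose units with $\sigma=1$ and $S=\bar P=\sqrt K$. For a cell $\nu=(k,i)$ with integer $k\ge0$, let
\begin{align*}
w_\nu=W_i(k+1)-W_i(k),\qquad g_\nu=\int_k^{k+1}\Pgen_i\,dt.
\end{align*}
The $w_\nu$ are independent standard Gaussians. Define a lattice flow $\theta$ that carries $x_i(k+1)$ from $(k,i)$ to $(k+1,i)$, and $\int_k^{k+1}P_{i,i+1}\,dt$ from $(k,i)$ to $(k,i+1)$. By \eqref{eq:swing}, the net outflow from each cell is
\begin{align}
(\dv\theta)_\nu=w_\nu+g_\nu.\label{eq:lattice}
\end{align}
We need the lower bound of \citet[Theorem~1.6]{dw}. It states that there is $c_0>0$ such that, for $N\ge3$ and independent standard Gaussians $w_\nu$ on $\Lambda_N=\{-N,\dots,N\}^2$,
\begin{align}
\EE\max_A\frac{\sum_{\nu\in A}w_\nu}{|\partial A|}\ge c_0(\log N)^{3/4}.\label{eq:dw}
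\end{align}
Here $A$ ranges over the connected subsets of $\Lambda_N$ that contain the origin, and $\partial A$ is the edge boundary in $\mathbb Z^2$.

\begin{theorem}
\label{th:converse}
There is a constant $c_2$ such that, on a chain with $K\ge1$ and $n\ge\exp(c_2K^{2/3})$, every feasible policy, causal or not, has
\begin{align*}
\rho\ge\exp(-c_2K^{2/3}).
\end{align*}
\end{theorem}
\begin{pf}
Let $N\ge3$ be the least integer with $c_0(\log N)^{3/4}\ge2\sqrt K$. Choose $c_2$ so that $\pi(2N+1)^2\le\exp(c_2K^{2/3})$ for all $K\ge1$. Let $\Lambda$ be a square of cells with side $2N+1$. Feasibility gives $|\theta|\le\sqrt K$. Summing \eqref{eq:lattice} over a nonempty $A\subset\Lambda$ therefore yields
\begin{align*}
\frac{\sum_{\nu\in A}w_\nu}{|\partial A|}\le\sqrt K+\sum_{\nu\in\Lambda}|g_\nu|.
\end{align*}
By \eqref{eq:dw}, $\EE\sum_\Lambda|g_\nu|\ge\sqrt K\ge1$. Disjoint squares cover at least half of the areas for all time. So $\Prms\ge\frac12(2N+1)^{-2}$, and $\rho\ge\pi^{-1}(2N+1)^{-2}$.
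\end{pf}

In particular, for large $n$, no feasible policy on a chain achieves $\rho\le2/n$ unless $K\ge c(\log n)^{3/2}$. Together with Lemma~\ref{lem:barrier} and Corollary~\ref{cor:groups}, the theorem shows that on every chain with $K\ge1$,
\begin{align*}
\max\Big\{\frac1n,e^{-c_2K^{2/3}}\Big\}\le\rho^*\le\max\Big\{\frac2n,Ce^{-cK^{2/3}}\Big\}.
\end{align*}

We next show that nonlinearity is essential. Call a policy \emph{linear} if $(\Pgen,V,W)$ is jointly Gaussian. This includes all linear controllers of any order, whether centralized, time-varying or supplied with forecasts. Gaussian signals cannot obey hard limits, so we allow occasional violations.

\begin{theorem}
\label{th:linear}
Let $0<\varepsilon\le\frac14$. Suppose that a linear policy on a chain with $K\ge1$ has $\rho\le\varepsilon$, and that each limit in \eqref{eq:limits} is violated with probability at most $\varepsilon$ at each time. Then $K\ge c\log^2(1/\varepsilon)$.
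\end{theorem}
\begin{pf}
Put $\ell=1/\varepsilon$. A Gaussian variable that leaves $[-\sqrt K,\sqrt K]$ with probability at most $\varepsilon$ has variance at most $CK/\log\ell$. By Minkowski's inequality, the same bound holds for $\theta_e$ on every lattice edge $e$.

Let $\varphi(\nu)=\max\{0,\log(\ell/\max(|\nu|,1))\}$ on $\mathbb Z^2$. Then $\varphi(0)=\log\ell$, $\sum_e|\nabla_e\varphi|^2\le C\log\ell$ and $\sum_\nu\varphi(\nu)^2\le C\ell^2$. Fix a cell $\nu_0$ with time index above $\ell+1$. Take the covariance of \eqref{eq:lattice} with $w_{\nu_0}$, multiply by $\varphi(\nu-\nu_0)$, and sum by parts. There is no flow through the ends of the chain, so the Cauchy--Schwarz inequality gives
\begin{align*}
\log^2\ell\le{}&C\log\ell\sum_e\operatorname{Cov}(\theta_e,w_{\nu_0})^2\\
&+C\ell^2\sum_\nu\operatorname{Cov}(g_\nu,w_{\nu_0})^2.
\end{align*}
Both sums may be restricted to distance $\ell+1$ from $\nu_0$. By Bessel's inequality, $\sum_{\nu_0}\operatorname{Cov}(X,w_{\nu_0})^2\le\operatorname{Var}X$ for any square-integrable $X$. Averaging over $\nu_0$ up to time $T$ and letting $T\to\infty$, we obtain
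\begin{align*}
\log^2\ell\le CK+C\ell^2(\Prms)^2.
\end{align*}
Since $\Prms=\pi\rho/(2\sqrt K)\le2/\ell$ and $K\ge1$, the right side is at most $CK$.
\end{pf}
With $\varepsilon=2/n$, linear control needs $K$ of order $(\log n)^2$. The controller \eqref{eq:controller} needs order $(\log n)^{3/2}$ and never violates a limit.

So far the voltages have been subordinate to the generation cost, as they are in \cite{source}. We finally give them a hard limit as well.

\begin{corollary}
\label{cor:voltage}
Consider a chain with equal resistances $R$, and add the limits $|V_i|\le\bar V$ to \eqref{eq:limits}. Let $\Gamma=SV^{\text{nom}}\bar V/(R\sigma^2)$. If $K\ge1$ and $\Gamma\ge2$, then
\begin{align*}
\rho^*&\ge c\max\Big\{\frac1n,\;e^{-CK^{2/3}},\;\frac1\Gamma\Big\},\\
\rho^*&\le C\max\Big\{\frac1n,\;e^{-cK^{2/3}},\;\frac{\log^3\Gamma}\Gamma\Big\}.
\end{align*}
\end{corollary}
\begin{pf}
Choose units with $\sigma=S=V^{\text{nom}}/R=1$. Then $\bar P=K$, $\bar V=\Gamma$ and $\Pinj=\mathcal LV$, where $\mathcal L$ is the Laplacian of the chain.

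For the upper bound, apply Corollary~\ref{cor:groups} with the rating $K'=\min(K/2,C_1\log^{3/2}\Gamma)$. For $C_1$ large, this gives a policy with $\rho\le C\max\{1/n,e^{-cK^{2/3}},1/\Gamma\}$. Extend its voltages to $\mathbb Z$ by reflection about $\frac12$ and $n+\frac12$. Subtract from them their centered moving average over $2\ell+1$ points, with $\ell=\lfloor\Gamma/K'\rfloor$. The new voltages are bounded by $\ell K'\le\Gamma$, and the new line powers by $2K'\le K$. Each injection changes by a second difference of the moving average, which is at most $2K'/(2\ell+1)\le2K'^2/\Gamma$. Adding the same change to $\Pgen$ leaves $x$ unchanged, and increases $\rho$ by at most $C\log^3\Gamma/\Gamma$.

For the lower bound, only the term $1/\Gamma$ is new. Let $\ell=\lceil C_2\Gamma\rceil$ and $T=C_3\ell$. If $n<\ell$, use $\rho^*\ge1/n$. Otherwise give a block of $\ell$ consecutive areas the weights $\varphi_k=\sin^2(\pi k/(\ell+1))$, $k=1,\dots,\ell$, and give all other areas weight zero. Then $\sum_i\varphi_i^2\ge c\ell$ and $\sum_i|(\mathcal L\varphi)_i|\le C/\ell$. Multiply \eqref{eq:swing} by the weights, sum, integrate over a window of length $T$, and take expected absolute values:
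\begin{align*}
c\sqrt{\ell T}\le2\ell+\frac{CT\Gamma}\ell+\EE\int\sum_{i\in\text{block}}|\Pgen_i|\,dt.
\end{align*}
Choose $C_3$ so that the left side is at least $4\ell$, and then $C_2$ so that $CT\Gamma/\ell\le\ell$. The last term is then at least $\ell$. Disjoint blocks cover at least half of the areas, so $\Prms\ge1/(2T)\ge c/\Gamma$.
\end{pf}

\section{Discussion and Conclusions}
\label{sec:discussion}
We have determined the order of the line ratings that guarantee full sharing of frequency control reserves over all radial MTDC grids, under independent white-noise loads and without a voltage band. It is $(\log n)^{3/2}$, and the chain is a worst case up to constants. On the chain, perfect forecasts reduce the required rating by at most a constant factor, whereas restricting the design to linear controllers increases it by a factor of order at least $\sqrt{\log n}$. When the voltage band is narrow, Corollary~\ref{cor:voltage} shows that the band, and not the line rating, limits the sharing along a uniform chain.

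The results are scaling laws. The constants in our construction are very large, and we make no claim about the controller's performance on grids of present size. It uses full communication and instantaneous generation, and the model omits losses and DC dynamics. It remains open whether the same rate can be reached with communication between neighbors only, and whether the factor $\chi$ can be removed for meshed grids of identical lines that are all kept in service.

\end{document}
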